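Claude

*Autonomous unpublished manuscript*

UDC 517.988

MATHEMATICS

# STABILIZATION OF A PROCESS OF STEEPEST-DESCENT TYPE: A PROOF BY ARC LENGTH

**Abstract.** Al'ber's theorem states that a continuous descent process converges exponentially to a zero of an operator $F$ in Hilbert space, provided a Łojasiewicz-type inequality holds in a ball and the residual at its centre is small enough. We prove it, with the original constants, from one scalar inequality on a finite interval. The proof needs $F\in C^1$ in place of $F\in C^2$.

Let $H$ be a real Hilbert space, $\Omega\subset H$ an open set, and $F:\Omega\to H$ a continuously Fréchet differentiable operator. We seek a solution of

$$F(x)=0. \tag{1}$$

Write $g(x)=(\operatorname{grad}\|F(x)\|^2,F(x))=2(F'(x)F(x),F(x))$, and let $S=\{x:\|x-x^0\|\le\rho\}$, $\rho>0$, be a ball contained in $\Omega$.

Ya. I. Al'ber ⁽¹⁾ proposed to solve (1) by the process

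$$\frac{dx}{dt}=-\frac{2\|F(x)\|^2}{g(x)}\,F(x),\qquad x(0)=x^0 \tag{2}$$

(at zeros of $F$ we take the right-hand side to be zero). His main result, on which his treatment of simple, multiple and nonisolated solutions rests, is Theorem 2 of ⁽¹⁾. It is stated there for $F\in C^2$, without proof. The shortest argument known to us is the one sketched by A. G. Ramm (⁽²⁾, §2, Example 6): one computes the residual along a trajectory, deduces a bound for the velocity, and integrates over $[0,\infty)$. To complete it, one must show that the trajectory exists, stays in $S$, and continues for all $t$. For related results on gradient flows see ⁽³˒⁴⁾.

In this note we first construct a curve of finite length from $x^0$ to a solution, and only then assign times to its points. The ingredients are classical. The estimate in arc length is Łojasiewicz's argument for gradient fields (see ⁽⁵⁾, §1, and, for its use on a maximal unit-speed trajectory, ⁽⁶⁾, Proposition 3.3). Measuring time by the values of a function is familiar from Morse theory (⁽⁷⁾, Theorem 3.1; for time changes in descent flows see also ⁽⁸⁾, Lemma 3.4). Our contribution is to apply these devices to the field $F/\|F\|$, which need not be a gradient. They then give the trajectory of (2) and all its properties together.

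**1.** Apart from elementary calculus, we use only the Cauchy–Picard theorem (⁽⁹⁾, Ch. X): *if $v$ is a $C^1$ vector field on an open set $U\subset H$ and $x^0\in U$, then the problem $y'=v(y)$, $y(0)=x^0$ has a unique maximal solution $y:[0,L)\to U$, $0<L\le\infty$.* If $L<\infty$, this solution cannot tend to a point of $U$ as $s\to L$, since it could be prolonged from that point.

**Theorem 1** (Al'ber, for $F\in C^2$). *Let $F\in C^1$, $c>0$, $m>2/3$, $0<\gamma<1$, and $\beta=3-2/m$. Assume that*

$$|g(x)|^m\ge c\|F(x)\|^2\quad\text{for all }x\in S, \tag{3}$$

$$\|F(x^0)\|\le\left(\tfrac12\gamma\beta c^{1/m}\rho\right)^{1/\beta}. \tag{4}$$

*Then:*

1) *there is a point $\xi\in S$ with $F(\xi)=0$;*
2) *problem (2) has a solution $x:[0,\infty)\to S$;*
3) *$x(t)\to\xi$ as $t\to\infty$;*
4) $\|F(x(t))\|=\|F(x^0)\|e^{-t}$;
5) $\|x(t)-\xi\|\le\gamma\rho e^{-\beta t}$.

**Proof.** If $F(x^0)=0$, take $x(t)\equiv\xi=x^0$. Otherwise $g(x^0)\ne0$ by (3). Replacing $F$ by $-F$ reverses the sign of $g$ and preserves (1)–(4), so we may assume $g(x^0)>0$.

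On the open set $U=\{x:\|x-x^0\|<\rho,\ g(x)>0\}$ the operator $F$ does not vanish, so the unit field $-F/\|F\|$ is of class $C^1$. Let $y:[0,L)\to U$ be its maximal trajectory from $x^0$, and put

$$r(s)=\|F(y(s))\|,\qquad u(s)=\gamma\rho\,\bigl(r(s)/r(0)\bigr)^\beta .$$

Since $(r^2)'=-g(y)/r$, conditions (3) and (4) give

$$u'=-\beta u\,\frac{g(y)}{2r^3}=-\frac{\gamma\beta\rho}{2r(0)^\beta}\cdot\frac{g(y)}{r^{2/m}}\le-1. \tag{5}$$

As $u$ remains positive, it follows that $L-s\le u(s)$. In particular $L\le\gamma\rho$. The curve $y$ has unit speed, so it has a limit $\xi$ as $s\to L$, and

$$\|y(s)-\xi\|\le L-s\le u(s). \tag{6}$$

Thus $\|x^0-\xi\|<\rho$, and $g(\xi)\ge0$ by continuity. But $\xi\notin U$ by maximality. Hence $g(\xi)=0$, and (3) gives $F(\xi)=0$.

Consequently $u$ maps $[0,L)$ onto $(0,\gamma\rho]$, and by (5) it has a $C^1$ inverse. For $t\ge0$ define

$$x(t)=y(s(t)),\qquad s(t)=u^{-1}\bigl(\gamma\rho e^{-\beta t}\bigr). \tag{7}$$

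Assertion 4) now holds by the definition of $u$. Assertion 5) is (6), and it implies 3). Finally, $x(0)=x^0$, and $ds/dt=-\beta u/u'=2r^3/g(y)$ by (5). Multiplying by $y'=-F(y)/r$ gives (2). ∎

**Remark 1.** If $F\in C^2$, the right-hand side of (2) is of class $C^1$ in $U$, so (7) is the only solution of (2).

**Remark 2.** Estimate 5) is sharp. Take $H=\mathbb R$ and $F(x)=x^k$, where $k$ is a positive integer. Then (3) holds with $m=2k/(3k-1)$ and $c=(2k)^m$. Here $\beta=1/k$, and (4) reads $|x^0|\le\gamma\rho$. The trajectory is $x^0e^{-t/k}$, so 5) is an equality when $|x^0|=\gamma\rho$.

**2.** Let us compare this proof with the direct argument, completed from ⁽²⁾. That argument is also short, and the saving lies in the steps and hypotheses required rather than in the number of lines.

a) The direct argument first establishes the residual identity 4), which is Theorem 1 of ⁽¹⁾, then substitutes it in a velocity bound and integrates. Here 4) is the definition of $t$, and the only differential estimate is $u'\le-1$.

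b) The direct argument must exclude a finite lifetime of the trajectory and then identify its limit at infinity. Here nothing has to be continued to a half-line. The curve does end, the point where it ends is the solution, and (7) is defined for every $t\ge0$ as it stands.

c) The direct argument applies the existence theorem to (2) itself. The right-hand side contains $F'$, and the second derivative serves to make it locally Lipschitz. For $F\in C^1$ it is in general only continuous in $U$, which does not guarantee even local solvability in an infinite-dimensional Hilbert space ⁽¹⁰⁾. Here the differential equation that is solved contains no derivative of $F$. (For continuous Newton methods the Lipschitz condition on $F'$ was removed, under different hypotheses, in ⁽¹¹˒¹²⁾.)

In exchange, we choose a sign and invert one monotone function of a real variable.

**3.** The same curve serves for the other continuous process of ⁽¹⁾,

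$$dx/dt=-\alpha(x)F(x)\operatorname{sign}g(x),\qquad x(0)=x^0. \tag{8}$$

**Theorem 2.** *Let the hypotheses of Theorem 1 hold with $m=1$. Let $\alpha$ be continuous on $S$, with $\alpha\ge\alpha_0>0$, and put $p=\alpha_0c/2$. Then (8) has a solution $x:[0,\infty)\to S$ such that*

$$\|F(x(t))\|\le\|F(x^0)\|e^{-pt},\qquad \|x(t)-\xi\|\le\gamma\rho e^{-pt},$$

*where $\xi$ is the point constructed in Theorem 1. In particular, the limit does not depend on $\alpha$.*

**Proof.** As before, we may assume $g(x^0)>0$. We keep the notation above, now with $\beta=1$, and set

$$T(s)=\int_0^s\frac{d\sigma}{\alpha(y(\sigma))\,r(\sigma)}.$$

Near $\xi$ the function $\alpha$ is bounded and $F$ is Lipschitz. By (6), the denominator is therefore $O(L-\sigma)$ as $\sigma\to L$, so $T$ maps $[0,L)$ onto $[0,\infty)$. Let $s(t)$ be the inverse function. Then $ds/dt=\alpha r$, so $x(t)=y(s(t))$ solves (8). By (5) and (3),

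$$\frac{d}{dt}u(s(t))=-\frac{\alpha g}{2r^2}\,u\le-pu .$$

Hence $u(s(t))\le\gamma\rho e^{-pt}$. This is the first estimate, and with (6) it gives the second. ∎

For continuous $\alpha$ this contains Theorem 7 of ⁽¹⁾. That theorem also assumes $\alpha\le M$ and requires $\|F(x^0)\|<(\alpha_0/M)\gamma c\rho/2$, whereas $\|F(x^0)\|\le\gamma c\rho/2$ suffices here.

**4.** A complex Hilbert space is a real one under the scalar product $\operatorname{Re}(\cdot,\cdot)$. Both theorems therefore hold in it, with $g(x)=2\operatorname{Re}(F'(x)F(x),F(x))$.
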